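# A Short Proof of the Regret Bound for Failure-Aware Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwazaki, Takeno, Tanabe, and Irie gave a regret bound for F-GP-UCB, an algorithm for black-box optimization in which evaluations can fail. We give a short, self-contained proof of this bound. One pigeonhole argument counts the failures, and one sum bounds the regret. The confidence bound and the information-gain identity are proved as well, from the chain rule for a Gaussian density and a $2\times2$ determinant. Beyond elementary facts, we use only Ville's inequality. The published statement contains two incorrect constants, and we show by counterexamples that both must be changed. We prove the corrected theorem in every dimension and at every noise level, with a smaller time threshold than the original argument supports.

## 1 Introduction

An expensive experiment sometimes returns nothing, as when a simulator crashes or a synthesis fails. Iwazaki et al. [1] model this by an unknown feasible region $S_c\subset\mathcal X$, outside which the objective $f$ cannot be observed. The task is to find

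$$x^*=\arg\max_{x\in S_c}f(x).\tag{1}$$

Their algorithm, F-GP-UCB, runs the Gaussian process (GP) upper confidence bound rule [2] outside shrinking neighborhoods of past failures. Their main result [1, Theorem 4.2] bounds its regret when $x^*$ is interior to $S_c$.

The analysis in [1] consists of nine lemmas and an intermediate theorem for general norms. Three of the lemmas are imported: a self-normalized confidence bound, a bound on sums of posterior deviations, and comparisons between packing and covering numbers.

**Our contribution.** We prove the regret bound from two lemmas, both proved in full. The entire proof is Appendix A. The simplifications are as follows.

| Step | In [1] | Here |
|---|---|---|
| Counting failures | Packing of the failure region, two covering numbers, then the exact packing number of the cube | At most one failure per grid cell |
| Bounding the regret | Decomposition through the maximizers of all search regions | One bound on $r_T^2$, summed over the late successes |
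| Confidence bound and information gain | Two imported results, one resting on self-normalized concentration in Hilbert space | One density factorization, Ville's inequality, and a $2\times2$ determinant |

The theorem is false exactly as printed in [1]. A constant $10$ in its time threshold has to depend on the dimension, and its confidence width has a spurious factor $\sigma$. Sec. 4 compares the two statements, and Appendix B gives the counterexamples.

**Related work.** The overall plan, to show that separated failures are few and then argue as for GP-UCB, belongs to [1]. So do the observations that the scale parameter stays bounded below and that $x^*$ is eventually never excluded. We know of no other proof of their theorem. The follow-up [3] concerns stochastic failures.

The information-gain identity and its use with concavity come from Srinivas et al. [2]. Bounding the regret of the reported point by each round's confidence width is standard [4], and Cai et al. [5] count rounds of large width in a similar way.

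The usual confidence bound is due to Abbasi-Yadkori [6], and the sharper width that we derive is due to Flynn and Reeb [7]. Our derivation joins two known ideas. The first is the GP likelihood ratio of Neiswanger and Ramdas [8], used with sub-Gaussian noise in [7]. A one-step Gaussian mixture like ours appears in [9, Lemma C.2]. The second is the Golomb–Weinberger inequality [10], in the noisy form found in Lahr et al. [11, Lemma 1]. We claim neither ingredient as new. Our contribution is the short route to the theorem, together with its correction.

## 2 Preliminaries

**Problem setup.** Let $\mathcal X=[0,1]^d$ and $\sigma>0$, and let $x^*$ solve (1). Step $t$ queries a point $x_t$. If $x_t\in S_c$, the step succeeds and reveals $y_t=f(x_t)+\epsilon_t$. Otherwise it fails, and we put $\epsilon_t=0$. For a filtration $(\mathcal F_t)$, the input $x_t$ is $\mathcal F_{t-1}$-measurable, the noise $\epsilon_t$ is $\mathcal F_t$-measurable, and

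$$\mathbb E[e^{\lambda\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R).\tag{2}$$

Write $\mathcal I_t$ for the set of successful steps up to $t$, and $n_t=|\mathcal I_t|$.

**Regret.** A reported point $\hat x_T\in S_c$ has regret $r_T=f(x^*)-f(\hat x_T)$.

**Regularity of the objective function.** The kernel $k$ satisfies $k(x,x)\le1$. The objective lies in its reproducing kernel Hilbert space $\mathcal H_k$, with $\|f\|_{\mathcal H_k}\le B$. Hence $|f|\le B$ and $0\le r_T\le2B$.

**Gaussian process modeling.** The following vectors and matrices are indexed by $\mathcal I_t$:

$$\boldsymbol y_t=(y_i),\quad\boldsymbol\epsilon_t=(\epsilon_i),\quad\boldsymbol k_t(x)=(k(x_i,x)),\quad\boldsymbol K_t=(k(x_i,x_j)),\quad\boldsymbol A_t=\boldsymbol K_t+\sigma^2\boldsymbol I.$$

The GP model with kernel $k$ and noise variance $\sigma^2$ has posterior mean and variance

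$$\mu_t(x)=\boldsymbol k_t(x)^\top\boldsymbol A_t^{-1}\boldsymbol y_t,\qquad\sigma_t^2(x)=k(x,x)-\boldsymbol k_t(x)^\top\boldsymbol A_t^{-1}\boldsymbol k_t(x).$$

Empty sums are $0$, and empty products and determinants are $1$. Put

$$s_t=\sigma_{t-1}(x_t)\in[0,1],\qquad G_t=\tfrac12\ln\det(\boldsymbol I+\sigma^{-2}\boldsymbol K_t).$$

The maximum information gain $\gamma_{t;D}$ is the supremum of $\frac12\ln\det(\boldsymbol I+\sigma^{-2}\boldsymbol K)$ over kernel matrices $\boldsymbol K$ of $t$ points of $D$, with repetitions allowed. The next lemma is proved in Appendix A.1.

**Lemma 2.1.** *For any query rule and any $\delta\in(0,1)$:*

1. *$G_t=\frac12\sum_{i\in\mathcal I_t}\ln(1+\sigma^{-2}s_i^2)\le\gamma_{t;S_c}$ for all $t\ge0$.*
2. *With probability at least $1-\delta$, for all $t\ge0$ and $x\in\mathcal X$,*

$$(f(x)-\mu_t(x))^2\le\big(B^2+2G_t+2\ln(1/\delta)\big)\,\sigma_t^2(x).$$

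**Regularity of the failure region.** We make the same assumption as [1].

**Assumption 2.2.** *For some $\eta>0$, every $x\in\mathcal X$ with $\|x-x^*\|_\infty<\eta$ belongs to $S_c$.*

## 3 The algorithm

We recall F-GP-UCB [1, Algorithm 1]. Its parameters are $\theta_0\in(0,1)$, $\alpha\in(0,1/d)$, and a positive nondecreasing sequence $(\beta_t)$. Define

$$\mathrm{ucb}_t=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1},\qquad\mathrm{lcb}_t=\mu_{t-1}-\beta_t^{1/2}\sigma_{t-1}.$$

**Selection of $x_t$.** The query maximizes $\mathrm{ucb}_t$ over

$$\mathcal X_t=\{x\in\mathcal X:\ \|x-x_i\|_\infty\ge\theta_tt^{-\alpha}\text{ for every failed step }i<t\}.\tag{3}$$

As in [1], the maximum is taken to be attained, which holds for continuous $k$. Ties may be broken by any measurable rule.

**Shrinking $\theta_t$.** The scale $\theta_t$ is the first of $\theta_{t-1},\theta_{t-1}/2,\theta_{t-1}/4,\dots$ for which (3) is nonempty.

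**Estimated solution.** If $n_T\ge1$, the algorithm reports $\hat x_T=x_{\hat t}$, where $\hat t$ maximizes $\mathrm{lcb}_t(x_t)$ over $t\in\mathcal I_T$.

## 4 Theoretical analysis

The results of this section are proved in Appendix A.2. Set $\bar\theta=\min\{\theta_0,\eta/2\}$ and $a=\min\{\bar\theta,1/2\}$, and define

$$\tau=(\theta_0/\eta)^{1/\alpha},\qquad\kappa=2\big[(1+a)^d-a^d\big],\qquad T_s=(\kappa/\bar\theta^d)^{1/(1-d\alpha)}.$$

**Key of the analysis.** A step is useful if it succeeds while $x^*$ is in the search region, because its confidence width then bounds the final regret. The following deterministic lemma supplies at least $T/2-\tau$ useful steps.

**Lemma 4.1.** *Under Assumption 2.2, every run of F-GP-UCB has $x^*\in\mathcal X_t$ for all $t\ge\tau$, and $n_T\ge T/2$ for all $T\ge T_s$.*

**Regret bound.** Let $\mathcal E$ be the event that $\mathrm{lcb}_t\le f\le\mathrm{ucb}_t$ on $\mathcal X$ for all $t\ge1$.

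**Theorem 4.2.** *Run F-GP-UCB under the assumptions of Sec. 2. Then $\hat x_T$ exists for every $T\ge T_s$. On the event $\mathcal E$,*

$$\forall T\ge T_s,\qquad r_T\le\frac2T\Big[2B\tau+\sqrt{C_1\beta_TT\gamma_{T;S_c}}\Big],\qquad C_1=\frac8{\ln(1+\sigma^{-2})}.\tag{4}$$

*For $\delta\in(0,1)$, the event $\mathcal E$ has probability at least $1-\delta$ provided that*

$$\beta_t\ge B^2+2\gamma_{t-1;\mathcal X}+2\ln(1/\delta)\qquad\text{for all }t\ge1.\tag{5}$$

**Comparison with the published statement.** The inequality in (4) is exactly [1, Eq. (9)], where $\tau$ is written $\tilde T_*-1$. The threshold and width printed there are

$$\tilde T_s=\max\{(10/\bar\theta^d)^{1/(1-d\alpha)},2\}+1,\qquad\beta_t^{1/2}=B+\sigma\sqrt{2(\gamma_{t-1;\mathcal X}+1+\ln(1/\delta))}.\tag{6}$$

- **The threshold.** The passage from Eq. (44) to Eq. (45) of [1] treats $5^d$ as $5$, so that argument supports $2\cdot5^d$ in place of $10$. Our constant satisfies $\kappa\le2(3^d-1)/2^d$, which is smaller than $2\cdot5^d$ for every $d$. Moreover, $\kappa\le10$ if $d\le4$ or $d\bar\theta\le\ln5$. Example B.1 shows that $10$ is invalid for every $d\ge6$, and that the growth $(3/2)^d$ is necessary. For $d=5$ we have $\kappa\le15.125$, and we do not know whether $10$ always suffices.

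- **The width.** For a GP model with noise variance $v$, the bound of [6] has the factor $\sigma/\sqrt v$ in front of the square root (see [5, Lemma 1]). Here $v=\sigma^2$, so the factor in (6) should be $1$. The width so corrected satisfies (5) for every $\sigma$, and the printed width satisfies (5) for $\sigma\ge1$. Example B.2 shows that the regret bound itself can fail with the printed width when $\sigma<1$.

Theorem 4.2 therefore contains [1, Theorem 4.2] with these two errors repaired, under no additional assumption. It gives the printed statement verbatim whenever $\sigma\ge1$ and $\kappa\le10$. The proof also shows that the term $2B\tau$ in (4) can be dropped once $T\ge4\tau$.

## 5 Conclusions

The regret bound for F-GP-UCB follows from a grid count and a sum over the useful steps, and the GP estimates behind it have short direct proofs. Counting directly also gives the correct worst-case growth of the threshold constant with the dimension.

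## A Proofs of Sections 2 and 4

### A.1 Preliminaries for proofs

Ville's inequality [12] states that a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists t:M_t\ge1/\delta)\le\delta$. We write $\varphi(\cdot\,;\Sigma)$ for the centered Gaussian density with covariance $\Sigma$.

*Proof of Lemma 2.1.* For fixed inputs, the chain rule for the output density in the GP model reads

$$\varphi(\boldsymbol y_t;\boldsymbol A_t)=\prod_{i\in\mathcal I_t}\varphi\big(y_i-\mu_{i-1}(x_i);\,\sigma^2+s_i^2\big).\tag{7}$$

This is an identity between functions of the inputs and outputs, so it holds however the data were generated.

Setting all outputs to zero gives $\det\boldsymbol A_t=\prod_{i\in\mathcal I_t}(\sigma^2+s_i^2)$, which is the formula for $G_t$. Its summands are nonnegative, so padding the successful inputs to length $t$ with copies of $x^*$ shows that $G_t\le\gamma_{t;S_c}$. This proves statement 1.

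Now let $M_t=\varphi(\boldsymbol y_t;\boldsymbol A_t)/\varphi(\boldsymbol\epsilon_t;\sigma^2\boldsymbol I)$. Then $M_0=1$ and

$$\sigma^{-2}\|\boldsymbol\epsilon_t\|_2^2-\boldsymbol y_t^\top\boldsymbol A_t^{-1}\boldsymbol y_t=2G_t+2\ln M_t.\tag{8}$$

Whether step $t$ fails is determined by $\mathcal F_{t-1}$, and a failure gives $M_t=M_{t-1}$. At a success, put $Z=\mu_{t-1}(x_t)-f(x_t)+s_t\xi$, where $\xi$ is an independent standard normal variable. By (7) and Gaussian convolution,

$$\frac{M_t}{M_{t-1}}=\frac{\mathbb E_\xi\,\varphi(\epsilon_t-Z;\sigma^2)}{\varphi(\epsilon_t;\sigma^2)}=\mathbb E_\xi\exp\Big(\frac{Z\epsilon_t}{\sigma^2}-\frac{Z^2}{2\sigma^2}\Big).$$

For each fixed $\xi$, the variable $Z$ is $\mathcal F_{t-1}$-measurable. By Tonelli's theorem and (2) with $\lambda=Z/\sigma^2$, the ratio has conditional mean at most $1$. So $M_t$ is a supermartingale, and with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t$.

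Finally, fix $t$ and $x$. In $\mathcal H_k\oplus\mathbb R^{\mathcal I_t}$, take the vectors $(k(x_i,\cdot),\sigma\boldsymbol e_i)$ for $i\in\mathcal I_t$, where the $\boldsymbol e_i$ are the standard basis, followed by $(f,\boldsymbol\epsilon_t/\sigma)$ and $(k(x,\cdot),\boldsymbol 0)$. Their Gram matrix is

$$\begin{pmatrix}\boldsymbol A_t&\boldsymbol y_t&\boldsymbol k_t(x)\\ \boldsymbol y_t^\top&\|f\|_{\mathcal H_k}^2+\sigma^{-2}\|\boldsymbol\epsilon_t\|_2^2&f(x)\\ \boldsymbol k_t(x)^\top&f(x)&k(x,x)\end{pmatrix}.$$

It is positive semidefinite, and hence so is the Schur complement of $\boldsymbol A_t$. By (8), that complement is

$$\begin{pmatrix}\|f\|_{\mathcal H_k}^2+2G_t+2\ln M_t&f(x)-\mu_t(x)\\ f(x)-\mu_t(x)&\sigma_t^2(x)\end{pmatrix}.$$

Its determinant is nonnegative. Together with $M_t\le1/\delta$ and $\|f\|_{\mathcal H_k}\le B$, this gives statement 2. $\square$

### A.2 Proof of Theorem 4.2

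*Proof of Lemma 4.1.* Every failed input is at distance at least $\eta$ from $x^*$, so a radius of at most $\eta$ in (3) never excludes $x^*$. For $t\ge\tau$ we have $\theta_tt^{-\alpha}\le\theta_0\tau^{-\alpha}=\eta$, which proves the first claim. For the same reason, a scale of at most $\eta$ is never halved. Thus $\theta_t$ is well defined and $\theta_t\ge\bar\theta$.

Fix $T\ge T_s$ and put $\rho=\bar\theta T^{-\alpha}$, so that $T\rho^d\ge\kappa$. Let $N=T-n_T$. We may assume $N\ge1$, which forces $\eta\le1$ and hence $\rho\le a$.

The $N$ failed inputs and $x^*$ are pairwise at least $\rho$ apart in $\|\cdot\|_\infty$. The coordinatewise map $x\mapsto\lfloor x/\rho\rfloor$ is therefore injective on them, and $N+1\le(1+1/\rho)^d$. Since $(1+\rho)^d-\rho^d$ is nondecreasing in $\rho\ge0$,

$$N\rho^d\le(1+\rho)^d-\rho^d\le\kappa/2\le T\rho^d/2.$$

Hence $N\le T/2$. $\square$

*Proof of Theorem 4.2.* Under (5), Lemma 2.1 gives $\mathbb P(\mathcal E)\ge1-\delta$, because $G_{t-1}\le\gamma_{t-1;S_c}\le\gamma_{t-1;\mathcal X}$.

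Fix $T\ge T_s$, and let $m$ be the number of successful steps $t$ with $\tau<t\le T$. By Lemma 4.1, $\hat x_T$ exists and $T/2\le\tau+m$. Assume $\mathcal E$. At each of these $m$ steps $x^*\in\mathcal X_t$, so

$$f(x^*)\le\mathrm{ucb}_t(x^*)\le\mathrm{ucb}_t(x_t),\qquad f(\hat x_T)\ge\mathrm{lcb}_{\hat t}(x_{\hat t})\ge\mathrm{lcb}_t(x_t).$$

Subtracting and squaring gives

$$r_T^2\le4\beta_Ts_t^2\le C_1\beta_T\cdot\tfrac12\ln(1+\sigma^{-2}s_t^2),$$

where the second inequality uses the concavity of $z\mapsto\ln(1+\sigma^{-2}z)$ on $[0,1]$. Summing over the $m$ steps and using statement 1 of Lemma 2.1,

$$m\,r_T^2\le C_1\beta_T\gamma_{T;S_c}.\tag{9}$$

Since $r_T\le2B$ and $m\le T$,

$$\frac T2\,r_T\le\tau r_T+m\,r_T\le2B\tau+\sqrt{C_1\beta_TT\gamma_{T;S_c}}.$$

This is (4). $\square$

If also $T\ge4\tau$, then $m\ge T/4$, and (9) alone gives (4) without the term $2B\tau$.

## B Counterexamples to the printed constants

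This appendix is not used in the proof. It shows that both changes to (6) are needed.

**Example B.1 (the constant 10).** Let $d\ge6$, $S_c=[0,1)^d$, and $\Gamma=\{0,\frac12,1\}^d\setminus S_c$, so that $|\Gamma|=3^d-2^d$. Put

$$w(x)=1-\min_{g\in\Gamma}\|x-g\|_\infty\in[0,1].$$

Then $w=1$ exactly on $\Gamma$, and $w(0)=0$. If some coordinate of $x$ is positive, then $w(x)>0$: take $g$ equal to $1$ in that coordinate and $\frac12$ in the others. Let $k(x,x')=w(x)w(x')$, $f=-w$, $B=1$, and $\theta_0=\frac12$. The unique optimum is $x^*=0$, Assumption 2.2 holds with $\eta=1$, and $\bar\theta=\frac12$.

Until the first success, $\mathrm{ucb}_t=\beta_t^{1/2}w$. The exclusion radius is at most $\frac12$, so a failure at one point of $\Gamma$ excludes no other point of $\Gamma$. The first $3^d-2^d$ queries therefore run through $\Gamma$, and all of them fail.

As $\alpha\downarrow0$, the threshold $\tilde T_s$ in (6) tends to $10\cdot2^d+1$. This is less than $3^d-2^d$ for $d\ge6$ (for $d=6$, $641<665$). So for small $\alpha$, the estimate $\hat x_T$ does not exist at $T=3^d-2^d\ge\tilde T_s$.

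By the same comparison, any valid replacement for $10$ is at least $(3^d-1)/2^d-1$, which equals $\kappa/2-1$ in this example.

**Example B.2 (the factor $\sigma$).** Let $d=1$, $S_c=\mathcal X$, $u(x)=2x-1$, $k(x,x')=u(x)u(x')$, and $f=Bu$, so that $x^*=1$. Take $B=0.01$, $\sigma=0.1$, $\delta=1/e$, and the width in (6). Let $\epsilon_1$ be uniform on $\{\pm\sigma\}$ given $\mathcal F_0$, and let $\epsilon_t=0$ for $t\ge2$. This noise satisfies (2).

After $n$ queries at endpoints of $[0,1]$,

$$\mu_n=p_nu,\qquad\sigma_n=\frac{\sigma|u|}{\sqrt{n+\sigma^2}},\qquad p_n=\frac{\sum_{i\le n}u(x_i)y_i}{n+\sigma^2}.$$

Thus $\mathrm{ucb}_{n+1}$ is maximized only at endpoints, and by induction every query is an endpoint.

With probability $\frac12$ we have $u(x_1)\epsilon_1=-\sigma$. On this event, $p_0=0$ and $p_n=(nB-\sigma)/(n+\sigma^2)<B$ for $n\ge1$, so $\mathrm{lcb}_t(1)<B$ for every $t$. On the other hand, $p_1<-0.089$, so $x_2=0$. Since $\beta_2^{1/2}=0.01+0.1\sqrt{\ln101+4}<0.31$ and $\sigma_1(0)<0.1$,

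$$\mathrm{lcb}_2(0)>0.089-0.031>B.$$

Hence, with probability at least $\frac12>\delta$, we have $\hat x_T=0$ and $r_T=2B$ for all $T\ge2$. The right side of (4) tends to $0$, because $\gamma_{T;\mathcal X}=\frac12\ln(1+100T)$. So the bound fails with the printed width, whatever time threshold is used.
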